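# Hierarchical Clustering in the Plane: A Constant-Factor Approximation for the Gaussian Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized constant-factor approximation for Dasgupta's objective on points in the plane with Gaussian similarities. It uses polynomially many real arithmetic operations, and the constant depends neither on the points nor on the bandwidth. The reason is structural: every such similarity graph is, up to a constant factor, equivalent to an explicit random planar graph. Both the dimension and the kernel matter. If repeated points are allowed, then the Gaussian kernel in three dimensions, and several other kernels in the plane, are as hard to approximate as arbitrary similarities, up to a constant factor and a polynomial increase in size.

## 1 Introduction

Hierarchical Clustering arranges a set of objects in a tree of nested clusters. Dasgupta [Das16] made it an optimization problem by assigning a cost to every tree. For arbitrary similarities, the best published approximation ratio is $O(\sqrt{\log n})$ [CC17, CKMM19]. It comes from applying the Sparsest Cut algorithm of [ARV09] recursively. Under the Small Set Expansion hypothesis no constant ratio is possible [RP16, CC17], and for Sparsest Cut itself every constant ratio was recently shown to be NP-hard [Ope26].

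In applications the similarities are often computed from points with a Gaussian kernel. Charikar, Chatziafratis, Niazadeh and Yaroslavtsev [CCNY18] studied this case for the dual objective. They also showed that in dimension $O(n^2)$ the Gaussian kernel can imitate any graph. Herold [Her21] looked at the other extreme, the line. He put forward the hypothesis that some optimal tree is *laminar*, meaning that disjoint clusters do not intersect geometrically. He proved this for four points and showed that it would give a polynomial algorithm.

We show that an approximate form of laminarity holds in the plane, and we use it algorithmically. Our results are the following.

- **Structure.** The Gaussian similarity graph of any finite set in the plane can be routed in a random planar graph, at an expected loss of a factor of at most 449 (Theorem 5).
- **Algorithms.** On these inputs, Dasgupta's objective has a randomized constant-factor approximation (Theorem 10). So do Sparsest Cut, Normalized Cut and Multicut (Theorem 8 and Corollary 11). To our knowledge, only the ratios for general graphs were known before.
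- **Limits.** Dasgupta's objective is as hard to approximate as in general, up to a constant factor and a polynomial increase in size, for the Gaussian kernel in $\mathbb R^3$. The same holds in the plane for the threshold kernel and for $e^{-r^p}$ with $p>2$ or $0<p<1$ (Theorem 12). These instances contain repeated points.

We make no assumption on the density of the points. This is the main difficulty, since two very large groups of points can be strongly connected across a thin chain of points running between them. The last result shows that other kernels can simulate arbitrary edge crossings in this way.

Our planar graph comes from a power diagram [Aur87] whose weights are given by exponential clocks. Such clocks were used for partitioning in [BNS13, MPX13]. Replacing a graph by a distribution of simpler graphs in which it can be routed follows Räcke [Räc08]. The new step is the bound on the expected load in Section 3.3. The closest hardness result we know for the plane is the NP-hardness of exact Minimum Bisection on unit disk graphs [DM17].

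Section 3 contains the structural results, Section 4 the algorithms and Section 5 the limits. We leave the kernels $e^{-r^p}$ with $1\le p<2$ open, and we have not tried to optimize the constants.

## 2 Definitions

An input is a set $V$ of $n$ elements with a similarity $w_{uv}\ge0$ for each pair. For disjoint $A,B\subseteq V$, let $w_{A,B}$ be the total similarity between $A$ and $B$. A *Hierarchical Clustering* (HC) is a rooted binary tree $\mathcal T$ with leaf set $V$. Let $T(u,v)$ be the set of leaves below the lowest common ancestor of $u$ and $v$. *Dasgupta's objective* is to minimize

$$\mathcal F^-(\mathcal T)=\sum_{\{u,v\}}w_{uv}\,|T(u,v)|.$$

We write $\mathrm{OPT}$ for the minimum.

In Euclidean HC every element is a point, and $w_{uv}=f(\|u-v\|)$ for a non-increasing *kernel* $f$. Different elements may have the same position. The *Gaussian kernel* is a multiple of $e^{-r^2/2\sigma^2}$. Scaling the points and the similarities does not affect approximation ratios. In Sections 3 and 4 we therefore take

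$$V\subset\mathbb R^2,\qquad w_{uv}=e^{-\|u-v\|^2}.$$

Given weights $\pi(v)\ge0$, the *sparsity* of a set $U$ with $0<\pi(U)<\pi(V)$ is

$$\Phi(U)=\frac{w_{U,V\setminus U}}{\pi(U)\,\pi(V\setminus U)}.$$

*Sparsest Cut* asks to minimize it. The usual version has $\pi\equiv1$. Taking $\pi(v)=\sum_{u}w_{uv}$ gives *Normalized Cut* [SM00].

For a pseudometric $\rho$ on $V$ we put

$$w(\rho)=\sum_{\{u,v\}}w_{uv}\,\rho(u,v).$$

Every partition of $V$ defines a pseudometric that is $0$ inside the parts and $1$ between them. In that case $w(\rho)$ is the similarity cut by the partition.

Since the similarities are irrational, the running times in Section 4 count operations on real numbers. These include $\exp$, $\ln$ and drawing a uniform random number.

## 3 Structural properties of HC in the plane

### 3.1 Crossing pairs

We begin with a statement about four points. It is not needed later, but it shows what is special about the Gaussian kernel.

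**Lemma 1.** *If the segments $ac$ and $bd$ intersect, then $\max\{w_{ab}w_{cd},\,w_{ad}w_{bc}\}\ge w_{ac}w_{bd}$.*

*Proof.* Move a common point to the origin. Then $a=-\alpha e$, $c=\gamma e$, $b=-\beta e'$ and $d=\delta e'$ for unit vectors $e,e'$ and non-negative coefficients. After possibly exchanging $b$ and $d$ we have $e\cdot e'\ge0$. Hence

$$\frac{w_{ab}w_{cd}}{w_{ac}w_{bd}}=e^{2(a\cdot b+c\cdot d-a\cdot c-b\cdot d)}\ge1.\qquad\square$$

So two strong connections cannot cross without being strongly connected to each other. The task is to remove all crossings at once, without using any similarity too often.

### 3.2 A random planar graph

Give every $v\in V$ an independent exponential random variable $\xi_v$ of mean $1$. The *cell* of $v$ is

$$R_v=\{y\in\mathbb R^2:\ \|y-v\|^2+\ln\xi_v\le\|y-u\|^2+\ln\xi_u\text{ for all }u\in V\}.$$

The quadratic terms in $y$ cancel, so each cell is an intersection of half-planes. It may be empty, and it need not contain $v$. The cells cover the plane and almost surely have disjoint interiors.

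Put

$$q_y(v)=e^{-\|y-v\|^2},\qquad \nu_y(v)=\frac{q_y(v)}{\sum_{u\in V}q_y(u)}.$$

Then $y\in R_v$ if and only if $v$ minimizes $\xi_v/q_y(v)$. These are independent exponential variables with rates $q_y(v)$, so $\Pr(y\in R_v)=\nu_y(v)$.

For a pair $\{a,c\}\subseteq V$, let $R_{v_0},\dots,R_{v_k}$ be the cells met by the segment $ac$, in order from $a$ to $c$. The *route* of the pair is the path

$$P_{ac}=(a,R_{v_0},\dots,R_{v_k},c).$$

Let $H$ be the union of all routes. Its nodes are the elements of $V$ and some of the cells, and $v$ and $R_v$ are different nodes. The *capacity* $\operatorname{cap}(e)$ of an edge is the sum of $w_{ac}$ over all pairs whose route uses $e$.

**Lemma 2.** *Almost surely the routes are well defined, $H$ is planar, and $(c-a)\cdot v_i$ increases with $i$ along each route $P_{ac}$.*

*Proof.* Let $y_t=a+t(c-a)$. After subtracting $t^2\|c-a\|^2$, the expression $\|y_t-u\|^2+\ln\xi_u$ is an affine function of $t$ with slope $-2(c-a)\cdot(u-a)$. The intercepts are independent and continuously distributed. So almost surely no two of these functions agree at $t=0$ or $t=1$, and no three agree anywhere.

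The cells met by the segment correspond to the pieces of the lower envelope, and these pieces have decreasing slopes. This gives the order.

A point where the segment changes cells lies in exactly two cells, so these two share a piece of their boundaries. Thus the edges between cells belong to the dual graph of a subdivision of the plane. Every element of $V$ lies in exactly one cell and is therefore a leaf of $H$. Adding leaves preserves planarity. $\square$

### 3.3 The expected load

We first bound the probability that a cell meets a whole segment by the probability that it contains one point of the segment.

**Lemma 3.** *For all $a,c,v\in V$,*

$$\Pr(R_v\text{ meets the segment }ac)\le4\max_{y\in ac}\nu_y(v).$$

*Proof.* Let $y_t=a+t(c-a)$, and abbreviate $q_{y_t}$ and $\nu_{y_t}$ by $q_t$ and $\nu_t$. Define

$$V^+=\{u\in V:(c-a)\cdot(u-v)\ge0\},\qquad V^-=\{u\in V:(c-a)\cdot(u-v)\le0\}.$$

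Both sets contain $v$, and $\nu_t(V^+)+\nu_t(V^-)\ge1$. The ratio $q_t(u)/q_t(v)$ is a constant times $e^{2t(c-a)\cdot(u-v)}$. So it is non-decreasing in $t$ for $u\in V^+$ and non-increasing for $u\in V^-$.

Fix $\tau\in[0,1]$. If $y_t\in R_v$ for some $t\ge\tau$, then $v$ minimizes $\xi_u/q_\tau(u)$ among the $u\in V^+$. Therefore

$$\Pr(y_t\in R_v\text{ for some }t\ge\tau)\le\frac{\nu_\tau(v)}{\nu_\tau(V^+)}.$$

In the same way,

$$\Pr(y_t\in R_v\text{ for some }t\le\tau)\le\frac{\nu_\tau(v)}{\nu_\tau(V^-)}.$$

If $\nu_0(V^+)\ge1/2$, use the first bound with $\tau=0$. If $\nu_1(V^+)\le1/2$, use the second with $\tau=1$. Otherwise continuity gives a $\tau$ with $\nu_\tau(V^+)=1/2$, and we add the two bounds. $\square$

When a route passes through $R_v$, we will charge this to the pair formed by $v$ and the nearer end of the route. The next lemma shows that no pair is charged too much.

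**Lemma 4.** *For all distinct elements $a,v\in V$,*

$$\sum_{\substack{c\in V\\ \|v-a\|\le\|v-c\|}}w_{ac}\,\max_{y\in ac}\nu_y(v)\le28\,w_{av}.$$

*Proof.* Move $a$ to the origin and put

$$Z(y)=\sum_{u\in V}e^{-\|u\|^2+2y\cdot u}.$$

Then $\nu_y(v)=w_{av}\,e^{2y\cdot v}/Z(y)$. The condition on $c$ says that $2c\cdot v\le\|c\|^2$. So for $t\in[0,1]$,

$$\nu_{tc}(v)\le w_{av}\,\frac{e^{t\|c\|^2}}{Z(tc)}.\tag{1}$$

Divide the plane into eight sectors of $45^\circ$ around the origin, and assign each element to one sector containing it. Let $c_1,\dots,c_k$ be the elements of one sector, sorted by non-increasing norm, and let

$$S_0=0,\qquad S_i=\sum_{j\le i}e^{-\|c_j\|^2}.$$

We have $c_i\cdot c_j\ge0$ for all $j$, and $2c_i\cdot c_j\ge\sqrt2\,\|c_i\|^2$ for $j\le i$. This gives the two bounds

$$Z(tc_i)\ge S_k\qquad\text{and}\qquad Z(tc_i)\ge e^{\sqrt2\,t\|c_i\|^2}S_i.$$

We take their geometric mean with exponents $1-\beta$ and $\beta$, where $\beta=1/\sqrt2$:

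$$Z(tc_i)\ge e^{t\|c_i\|^2}\,S_i^{\beta}\,S_k^{1-\beta}.$$

When this is inserted into (1), the dependence on $t$ cancels. Since $e^{-\|c_i\|^2}=S_i-S_{i-1}$, the sector contributes at most

$$w_{av}\sum_{i=1}^k\frac{S_i-S_{i-1}}{S_i^{\beta}S_k^{1-\beta}}\le\frac{w_{av}}{S_k^{1-\beta}}\int_0^{S_k}x^{-\beta}\,dx=(2+\sqrt2)\,w_{av}.$$

Finally, $8(2+\sqrt2)<28$. $\square$

A pseudometric $\rho$ on $V$ extends to the nodes of $H$ by treating $R_v$ as a copy of $v$. We write $\rho(e)$ for the resulting length of an edge and $\rho(P_{ac})$ for the length of a route.

**Theorem 5.** *For every finite $V\subset\mathbb R^2$ with Gaussian similarities, the random planar graph $H$ has the following properties.*

1. *For every pseudometric $\rho'$ on the nodes of $H$,*
$$\sum_e\operatorname{cap}(e)\rho'(e)\ge w(\rho'|_V).$$
2. *For every fixed pseudometric $\rho$ on $V$,*
$$\mathbb E\sum_e\operatorname{cap}(e)\rho(e)=\mathbb E\sum_{\{a,c\}}w_{ac}\,\rho(P_{ac})\le449\,w(\rho).$$

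*Proof.* Part 1 is the triangle inequality along each route.

For part 2, consider a route $(a,R_{v_0},\dots,R_{v_k},c)$. The condition $\|v-a\|\le\|v-c\|$ is an upper bound on $(c-a)\cdot v$. By Lemma 2, the elements satisfying it form an initial part $v_0,\dots,v_j$ of the sequence, possibly empty.

Bound each step within $a,v_0,\dots,v_j$ by a detour through $a$, and each step within $v_{j+1},\dots,v_k,c$ by a detour through $c$. Exactly one step remains, and we bound it by a detour through $a$ and $c$. This gives

$$\rho(P_{ac})\le\rho(a,c)+2\sum_{i\le j}\rho(a,v_i)+2\sum_{i>j}\rho(c,v_i).$$

Multiply by $w_{ac}$, sum over all pairs and take expectations. With $(a,v)$ ranging over ordered pairs, Lemmas 3 and 4 yield

$$\begin{aligned}
\mathbb E\sum_{\{a,c\}}w_{ac}\,\rho(P_{ac})
&\le w(\rho)+2\sum_{(a,v)}\rho(a,v)\sum_{\substack{c\ne a\\ \|v-a\|\le\|v-c\|}}w_{ac}\Pr(R_v\text{ meets }ac)\\
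&\le w(\rho)+2\cdot4\cdot28\sum_{(a,v)}\rho(a,v)\,w_{av}\\
&=449\,w(\rho).\qquad\square
\end{aligned}$$

### 3.4 Clusters are almost laminar

Theorem 5 has a geometric consequence in the spirit of Herold's hypothesis. Draw each cluster by joining its points with segments. Then different clusters can be made disjoint at a price comparable to that of separating them.

**Corollary 6.** *Suppose a partition of $V$ cuts total similarity $W$. Then one can discard pairs of total similarity at most $449\,W$ so that each remaining pair lies within one part, and remaining pairs from different parts have disjoint segments.*

*Proof.* Let $\rho$ be the pseudometric of the partition. Fix an outcome with $\sum w_{ac}\rho(P_{ac})\le449\,W$ and discard the pairs with $\rho(P_{ac})\ge1$. A remaining pair lies within one part, and its segment meets only cells of elements of that part. Two intersecting segments meet a common cell, so they belong to the same part. $\square$

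## 4 Algorithms

### 4.1 Sparsest Cut

We use the following result for planar graphs. It is usually stated with denominator $\min\{\pi(U),\pi(V\setminus U)\}$, which changes the ratio by at most a factor of two.

**Theorem 7** ([Rao92, PP93])**.** *There are a constant $\alpha_0$ and a polynomial-time $\alpha_0$-approximation for Sparsest Cut in planar graphs with non-negative edge capacities and node weights.*

```
Algorithm 1: GaussianCut(V, π, k)
   Input:  points V in the plane, weights π, number of rounds k
   Output: a subset U of V
1  for i = 1 to k do
2      draw ξ_v for all v in V and build H
3      give each v in V the weight π(v) and each cell the weight 0
4      X = cut of H found by the algorithm of Theorem 7
5      U_i = X ∩ V
6  return the set U_i of smallest sparsity
```

#### 4.1.1 Runtime

Each route is read off from the lower envelope of $n$ affine functions, which takes $O(n\log n)$ operations. So $H$ is built in $O(n^3\log n)$ operations. It has at most $2n$ nodes, and the whole algorithm is polynomial in $n$ and $k$.

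#### 4.1.2 Correctness

**Theorem 8.** *For Gaussian similarities in the plane and any weights $\pi\ge0$, Algorithm 1 returns a $898\alpha_0$-approximate sparsest cut with probability at least $1-2^{-k}$.*

*Proof.* Let $U^*$ be optimal. Let $X^*$ consist of the elements of $U^*$ together with those of their cells that occur in $H$. Apply Theorem 5(2) to the pseudometric of the partition $\{U^*,V\setminus U^*\}$. It shows that the expected capacity leaving $X^*$ is at most $449\,w_{U^*,V\setminus U^*}$.

Cells have weight zero. By Markov's inequality, $X^*$ therefore has sparsity at most $898\,\Phi(U^*)$ in $H$ with probability at least $1/2$. In that case $X$ has sparsity at most $898\alpha_0\Phi(U^*)$. By Theorem 5(1), $\Phi(X\cap V)$ is at most the sparsity of $X$. The rounds are independent, which gives the claimed probability. $\square$

### 4.2 Hierarchical Clustering

The recursive method below is due to Dasgupta [Das16]. We use its sharper analysis.

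**Theorem 9** ([CC17, CKMM19])**.** *Suppose that at every inner node of $\mathcal T$, the split is an $\alpha$-approximate sparsest cut, with $\pi\equiv1$, of the set being split. Then $\mathcal F^-(\mathcal T)\le O(\alpha)\cdot\mathrm{OPT}$.*

```
Algorithm 2: GaussianHC(V, k)
   Input:  points V in the plane, number of rounds k
   Output: Hierarchical Clustering of V
1  if |V| = 1 then return a leaf
2  U = GaussianCut(V, 1, k)
3  return {GaussianHC(U, k), GaussianHC(V \ U, k)}
```

**Theorem 10.** *There is an absolute constant $C$ with the following property. For any $n$ points in the plane and a Gaussian kernel of any bandwidth, Algorithm 2 with $k=\lceil2\log_2n\rceil$ uses polynomially many operations. With probability at least $1-1/n$ it returns a tree with $\mathcal F^-(\mathcal T)\le C\cdot\mathrm{OPT}$.*

*Proof.* Every recursive call again receives points in the plane with Gaussian similarities, so Theorem 8 applies to it. There are $n-1$ calls of Algorithm 1. Given the earlier calls, each fails with probability at most $n^{-2}$. If none fails, Theorem 9 applies with $\alpha=898\alpha_0$. $\square$

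### 4.3 Multicut

The distribution of $H$ does not depend on the objective, so other results for planar graphs transfer as well. In *Multicut* we are given pairs of elements that must be placed in different clusters. We look for such a partition that cuts the least similarity.

**Corollary 11.** *For Gaussian similarities in the plane, Multicut has a randomized polynomial algorithm with constant expected ratio.*

*Proof.* Let $\rho$ be the pseudometric of an optimal partition. The edges of $H$ with $\rho(e)=1$ separate all given pairs. By Theorem 5(2), their expected capacity is at most $449$ times the optimum.

Multicut has a polynomial constant-factor approximation in planar graphs [TV93]. Run it on $H$ and restrict the resulting components to $V$. By Theorem 5(1), this partition cuts no more similarity than the capacity removed. $\square$

## 5 Limits

We consider four settings, in which repeated points are allowed.

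- (a) Points in $\mathbb R^3$ and $f(r)=e^{-r^p}$ with $p=2$.
- (b) Points in $\mathbb R^2$ and $f(r)=e^{-r^p}$ with fixed $p>2$.
- (c) Points in $\mathbb R^2$ and $f(r)=e^{-r^p}$ with fixed $0<p<1$.
- (d) Points in $\mathbb R^2$ and the threshold kernel, with $f(r)=1$ for $r\le1$ and $f(r)=0$ otherwise.

**Theorem 12.** *For each of these settings there is a constant $c$ such that the following holds. Suppose Dasgupta's objective has a polynomial-time $\alpha(n)$-approximation in that setting, with $\alpha$ non-decreasing. Then for arbitrary non-negative similarities it has a randomized polynomial-time algorithm with expected ratio $O(\alpha(n^c))$.*

By [RP16, CC17], Theorem 10 therefore has no analogue in these settings, assuming the Small Set Expansion hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

### 5.1 Set up

Let $G$ be an instance with $n$ elements and similarities $\omega_{uv}$, scaled to have maximum $1$. Then

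$$\mathrm{OPT}(G)\ge2\sum_{\{u,v\}}\omega_{uv}\ge2.$$

We may assume that $n$ is large. Take $t=n^3$ copies of each element, so there are $m=tn$ copies in total. For copies $i,j$ of different elements $u,v$, put $\omega_{ij}=\omega_{uv}$. For copies of the same element, put $\omega_{ij}=0$. Let $k_{ij}=2+\lceil t\,\omega_{ij}\rceil$.

#### 5.1.1 The drawing

Let $L$ be a large integer constant, fixed below, and let $X=(t+4)L$. For $i=1,\dots,m$, *net* $i$ starts as the horizontal and the vertical line through $(iX,iX)$, clipped to $[0,(m+1)X]^2$. Any two nets then cross twice.

For $i<j$, add to net $j$ a horizontal bar of length $(k_{ij}-2)L$ that starts at $(jX,iX+L)$ and runs to the right. From the bar let $k_{ij}-2$ teeth of length $2L$ point downwards, at horizontal offsets $L,2L,\dots$ from its start. Now every net is connected and runs along the grid of mesh $L$, and nets $i$ and $j$ cross exactly $k_{ij}$ times.

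We scale the drawing by a factor $D$.

- In (a)–(c), let $D$ be the least integer with $N:=e^{D^p}\ge n^{20}$, and put $\psi(r)=r^p$.
- In (d), let $D=1/2$ and $N=n^{20}$. Put $\psi(r)=0$ for $r\le2$ and $\psi(r)=\infty$ otherwise.

In all cases $N=n^{O(1)}$, and two points at distance $r$ in the drawing have similarity $N^{-\psi(r)}$. Distances refer to the drawing unless stated otherwise.

#### 5.1.2 Stacks and crossings

A *stack of exponent* $\mu\ge0$ consists of $\lceil N^\mu\rceil$ points at one position. Two stacks of exponents $\mu_1,\mu_2$ at distance $r$ have *score* $\mu_1+\mu_2-\psi(r)$. Their total similarity lies between $N^{\text{score}}$ and $4N^{\text{score}}$.

Place a stack of exponent $\mu$ at every integer point of every net. Then change each crossing as follows.

1. Remove the stack of the horizontal segment at the crossing.
2. Remove the stacks of the vertical segment at distance less than $\delta$ from the crossing.
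3. Give the two vertical stacks at distance $\delta$ the exponent $\mu^*$.
4. Add the connector from Table 1 to the net of the vertical segment.

| Setting | $\mu$ | $\mu^*$ | integer $\delta\ge2$ | connector |
|---|---|---|---|---|
| (a) | $0$ | $0$ | $3$ | a bridge |
| (b) | $2^p$ | $2^p+\delta^p$ | $(1+\delta^2)^{p/2}-\delta^p\ge2^p+1$ | one point at the crossing |
| (c) | $0$ | $(2\delta)^p/2$ | $(1-2^{p-1})\delta^p\ge2^p+1$ | none |
| (d) | $1$ | $2$ | $2$ | one point at the crossing |

**Tab. 1:** Parameters of a crossing.

The bridge consists of single points at unit spacing. It rises from one of the two vertical stacks to height $\delta$, passes over the crossing and descends to the other. A suitable $\delta$ exists in (b) because $p>2$, and in (c) because $p<1$. Put $s=2\mu-\psi(2)$.

**Lemma 13.** *The stacks of each net are connected by pairs of score at least $s$. At a crossing, any stack of the horizontal segment and any stack of the vertical segment or its connector have score at most $s-1$.*

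*Proof.* Consecutive stacks of exponent at least $\mu$ have score at least $s$ when their distance is at most $2$. This covers everything except the vertical gaps in (b)–(d). In (b) and (d), the single point has score exactly $s$ with each stack of exponent $\mu^*$. In (c), these two stacks have score $0>s$ with each other.

In (b) and (d), the single point has score at most $\mu-\psi(1)=s-1$ with any horizontal stack. All other pairs in question have distance at least $\sqrt{1+\delta^2}$. Their score is at most $\mu+\mu^*-\psi(\sqrt{1+\delta^2})$, which is at most $s-1$ by the choice of $\delta$. $\square$

Let $L\ge6\delta$. Let $\lambda$ be the total similarity between the two nets, counting only stacks within distance $L/3$ of a given crossing. It is the same for all crossings, and

$$N^{-c_1}\le\lambda\le O(N^{s-1}).$$

Here $c_1=(1+\delta^2)^{p/2}$ in (a)–(c), and $c_1=0$ in (d). We call two points *far* if their distance is at least $L/3$. Every pair from different nets that is not counted at a crossing is far.

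#### 5.1.3 Tails

Put $\tau=\lambda tm$. For large $n$ we have $\tau\le N^{s-1/2}$. Choose an integer $b$ and a rational $h\ge1$ with

$$\tau\le b^2f(h)\le5\tau,$$

taking $h=1$ if $\tau\ge f(1)$ and $b=1$ otherwise. Since $s\le2\mu$, we have $b\le N^\mu$ for large $n$.

Attach to every net a *tail*: a row of $K=\lceil N^{3\mu^*+3+c_1}\rceil$ stacks with $b$ points each. It starts at the position of the leftmost stack of the net and runs to the left, with spacing $h$ in actual distance. Let $M=bK$ be its number of points. *Part* $i$ is net $i$ together with its tail, and $V$ is the union of all parts.

The stacks of each part are connected by pairs of total similarity at least $\tau$. This follows from Lemma 13 inside the net and from the choice of $b,h$ inside the tail. For the junction of the two, it follows from $bN^\mu\ge b^2\ge\tau$.

The *head* of a part is its net together with the tail stacks within distance $L$ of the start of the tail. It has $O(n^7)$ stacks, so it has at most $N^{\mu^*+1}\le M$ points for large $n$. Hence each part has at most $2M$ points, and

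$$|V|\le N^{c_2},\qquad c_2=4\mu^*+4+c_1.$$

The constant $c_2$ does not depend on $L$. We now fix $L$ so that $\psi(L/3)\ge3c_2+c_1$. Then all far pairs together contribute at most $|V|^3N^{-\psi(L/3)}\le\lambda$ to the cost of any tree.

The instance $V$ has rational coordinates and is built in polynomial time.

### 5.2 Results

Put $\Gamma=\lambda t^4M$.

**Lemma 14.** $\mathrm{OPT}(V)\le O(\Gamma)\cdot\mathrm{OPT}(G)$.

*Proof.* Far pairs cost at most $\lambda$, so we ignore them. Take an optimal tree for $G$ and replace each leaf by an arbitrary tree on its $t$ copies. Call the result $\mathcal T'$. Since $k_{ij}\le t\,\omega_{ij}+3$ and $m^3=t^4$,

$$\sum_{\{i,j\}}k_{ij}\,|T'(i,j)|\le t^4\,\mathrm{OPT}(G)+\tfrac32m^3\le2t^4\,\mathrm{OPT}(G).$$

Split $V$ into its parts according to $\mathcal T'$. This costs at most $4\Gamma\cdot\mathrm{OPT}(G)$.

Cutting a tail between two stacks cuts similarity at most $b^2\sum_{k\ge1}kf(kh)=O(\tau)$. Indeed, in (a)–(c) we have $f(kh)\le f(h)e^{1-k^p}$, and in (d) only $k=1$ contributes. We dismantle each part in four steps.

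1. Split off the head, at cost $O(\tau M)$.
2. Split the head arbitrarily, at cost at most $N^{3\mu^*+3}\le\lambda M$.
3. Halve the rest of the tail recursively down to single stacks, at cost $O(\tau M\log K)$.
4. Split these stacks. This is free if $b=1$, and otherwise costs at most $Mb^2=O(\tau M)$.

Over all parts this is $O(m\tau M\log n)=O(\lambda tm^2M\log n)$. That is $O(\Gamma)$, because $m^2\log n\le t^3$. $\square$

**Lemma 15.** *From any tree $\mathcal T$ for $V$ one can sample, in polynomial time, a tree $\mathcal T_G$ for $G$ with*

$$\mathbb E\,\mathcal F^-(\mathcal T_G)\le\mathrm{OPT}(G)+2\mathcal F^-(\mathcal T)/\Gamma.$$

*Proof.* For each element $u$ of $G$, independently choose a uniform point $r_u$ among the $tM$ tail points of its copies. Let $\mathcal T_G$ be the tree that $\mathcal T$ induces on these points. Conditioning on $r_u$ and $r_v$ and averaging over the other choices gives

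$$\mathbb E|T_G(u,v)|\le2+\frac{\mathbb E|T(r_u,r_v)|}{tM}.\tag{2}$$

For different stacks $A,B$, let $\rho(A,B)$ be the average of $|T(x,y)|$ over $x\in A$ and $y\in B$. It satisfies the triangle inequality, because $|T(x,y)|$ does. Moreover,

$$\sum_{\{A,B\}}w_{A,B}\,\rho(A,B)\le\mathcal F^-(\mathcal T).$$

In part $i$, choose a spanning tree on the stacks whose edges have similarity at least $\tau$, and let $\ell_i$ be its total $\rho$-length. Let $\rho_{ij}$ be the least $\rho$-distance between a stack of part $i$ and a stack of part $j$. The similarity between these parts is at least $\lambda k_{ij}\ge\lambda t\,\omega_{ij}$. Therefore

$$\tau\sum_i\ell_i\le\mathcal F^-(\mathcal T),\qquad \lambda t\sum_{\{i,j\}}\omega_{ij}\,\rho_{ij}\le\mathcal F^-(\mathcal T).$$

Any stack of part $i$ is within $\rho$-distance $\ell_i+\rho_{ij}+\ell_j$ of any stack of part $j$. Using $\omega_{ij}\le1$ and $\tau=\lambda tm$, we obtain

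$$\sum_{\{u,v\}}\omega_{uv}\,\mathbb E|T(r_u,r_v)|\le\frac1{t^2}\Big(m\sum_i\ell_i+\sum_{\{i,j\}}\omega_{ij}\,\rho_{ij}\Big)\le\frac{2\mathcal F^-(\mathcal T)}{\lambda t^3}.$$

Together with (2) and $2\sum\omega_{uv}\le\mathrm{OPT}(G)$, this proves the lemma. $\square$

*Proof of Theorem 12.* We have $|V|\le n^c$ for a constant $c$. Run the assumed algorithm on $V$ and apply Lemma 15 to its output. By Lemma 14, the resulting tree has expected cost $O(\alpha(n^c))\cdot\mathrm{OPT}(G)$. $\square$
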